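# Learning Unordered Tree Patterns From Random Instances: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how varied random instances must be for an $n$-node unordered tree pattern with repeated variables to be learnable. Each variable is replaced independently by one of $q$ equally likely constants, which may also occur in the pattern.

If each example shows the bindings of the variables, the threshold is $q=n^{1/2}$. For $q\ge n^{1/2+\varepsilon}$, every pattern is exactly learnable in polynomial time without queries. For $q\le n^{1/2-\varepsilon}$, exact learning can require $2^{\Omega(n^{2\varepsilon})}$ membership and subset queries. If $\mathrm{NC}^1$ contains pseudorandom functions, even weak prediction with these queries is intractable in that range.

If the bindings are hidden and no queries are allowed, the threshold for exact learning is $q=n^2$.

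The main tool is a Schwartz–Zippel inequality for unordered trees in which the square root of the size, up to logarithmic factors, takes the place of the degree.

## 1 INTRODUCTION

A rewrite rule with commutative operators and a template for documents with unordered fields both produce unordered trees by substituting values into a fixed pattern. For ordered trees, such a pattern is easy to recover. Two possible values per variable suffice, since the least general generalization [Plotkin, 1970] of $O(\log n)$ random instances is then very likely to be the pattern. Without order, repeated values conceal which parts of two instances correspond.

Unordered patterns are learnable with superset queries, and also with equivalence and membership queries if no variable is repeated [Amoth, Cull, & Tadepalli, 1998]. With repeated variables and one-to-one onto matching, equivalence and subset queries do not suffice when hypotheses are patterns [Amoth, Cull, & Tadepalli, 1999]. The journal version extends this to unions of patterns [Amoth, Cull, & Tadepalli, 2001].

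Two questions remain. First, the adversary of the 1999 paper supplies positive examples with at most two distinct leaf constants. How much variety removes the difficulty? Second, can a different hypothesis language remove it? NP-hardness of matching already obstructs prediction for the full class [Schapire, 1990], but it says nothing about patterns that are easy to match.

We study these questions with independent random substitutions, as [Kearns & Pitt, 1989] did for string patterns with a bounded number of variables. Here there is no bound on variables, repetitions, depth or number of children. An example may include the substitution, as it does when the inputs and output of a rule are observed. For fixed $\varepsilon>0$ and large $n$, we prove the following.

- **With bindings, above $\sqrt n$.** Suppose the variables take constant values independently, and no value has probability above $n^{-1/2-\varepsilon}$. Then every pattern can be recovered in time $n^{O(1/\varepsilon)}$ (Theorem 16). This holds even though polynomially many variables may share each value.

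- **With bindings, below $\sqrt n$.** Suppose the values are uniform over $2\le q\le n^{1/2-\varepsilon}$ constants, which the target may contain. Then exact learning needs $2^{\Omega(n^{2\varepsilon})}$ membership and subset queries (Theorem 4). Assuming pseudorandom functions in $\mathrm{NC}^1$, efficient weak prediction is impossible too (Theorem 6). Under the same assumption, no efficiently evaluable hypothesis language makes equivalence, membership and subset queries sufficient for polynomial-time learning, even for a subclass with easy matching (Corollary 7).

- **Without bindings or queries.** Exact learning is easy with $n^2$ constants (Theorem 1). With at most $n^{2-\varepsilon}$ constants it needs $2^{\Omega(n^{\varepsilon/4})}$ examples (Theorem 9).

The positive result rests on Theorem 12. Two different $n$-node trees become equal under a random substitution from $q$ constants with probability $O(\sqrt n\log^4 n/q)$. This bound is tight apart from the logarithms.

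## 2 DEFINITIONS

A *pattern* is a finite rooted unordered tree. Its internal nodes carry constants from an infinite alphabet, and its leaves carry constants or variables. Trees are *equal* if they are isomorphic with all labels preserved. The *size* $|X|$ is the number of nodes. Logarithms are to base 2.

A substitution $\sigma$ replaces each variable by a tree without variables, giving the *instance* $T\sigma$ of $T$. This is the onto semantics. Patterns are *equivalent* if they have the same instances.

**Random examples:** A random substitution is *$p$-spread* if it assigns constants to the variables independently, and no variable receives any one constant with probability above $p$. The distributions may be unknown and may differ between variables. Uniform choice from a set $\Sigma$ of $q\ge2$ constants is $1/q$-spread.

A *plain example* is $T\sigma$. An *example with bindings* is $(\sigma,T\sigma)$, where $\sigma$ lists the values of the variables of $T$. Examples are independent. Exact learning means finding $T$ when bindings are shown, and finding an equivalent pattern when they are not.

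**Queries:** Let $T$ have variables $x_1,\dots,x_m$. Its *record pattern* is
$$T^+=R\big(\varphi_1(x_1),\dots,\varphi_m(x_m),\varphi_0(T)\big),$$
where the labels $\varphi_i$ are distinct. The instances of $T^+$ encode exactly the pairs $(\sigma,T\sigma)$. Matching $T^+$ takes polynomial time: read off $\sigma$ and test one tree isomorphism.

When bindings are shown, queries [Angluin, 1988] refer to $T^+$.

- A *membership query* (MQ) asks whether a tree is an instance. Its bindings may be arbitrary trees.
- A *subset query* (SQ) asks whether every instance of a given pattern is an instance of $T^+$.
- An *equivalence query* (EQ) either confirms a hypothesis or returns a counterexample.

As observed in [Amoth, Cull, & Tadepalli, 1999], an SQ can be simulated by an MQ. Replace the query's variables by distinct constants occurring in neither the query nor the target. If the result matches the target, those constants lie inside the values of the target's variables, so any trees can replace them. Our hard targets use a known finite set of constants, so we need only treat MQ.

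Waiting for an example with no repeated value gives the following baseline.

**Theorem 1** *For $n\ge2$ and $p\le n^{-2}$, an $n$-node pattern is exactly learnable in polynomial time from $O(\log n)$ plain $p$-spread examples, with probability at least $1-1/n$.*

**Proof:** Two distinct leaf labels receive the same value with probability at most $p$. So an example keeps all of them distinct with probability at least $1/2$. A leaf constant of the first example that is not a leaf constant of $T$ recurs at a leaf of another example with probability at most $np\le1/2$.

Thus, with the stated probability, some example keeps all leaf labels distinct, and the leaf constants common to all examples are exactly those of $T$. Take an example with the most distinct leaf labels, and turn its remaining leaf constants into variables. □

## 3 NEGATIVE RESULTS BELOW THE THRESHOLDS

Write $\langle X,Y\rangle=g(g_1(X),g_2(Y))$, with $g_1\ne g_2$. This tree determines $X$ and $Y$ in order. Longer tuples are nested pairs. Indices of pairs of patterns are added modulo 2.

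### 3.1 EXAMPLE ILLUSTRATING THE PROOF FOR 2 CONSTANTS

Consider
$$f(\langle x,x\rangle,\langle a,b\rangle)\qquad\text{and}\qquad f(\langle x,b\rangle,\langle a,x\rangle).$$
These patterns give equal trees when $x=a$ or $x=b$, and different trees for every other value. Examples over $\{a,b\}$ cannot show which pattern was used.

Doubling the number of constants multiplies the size of this construction by about four. The combining step is the OR gadget for tree isomorphism [Jenner, Köbler, McKenzie, & Torán, 2003].

**Lemma 2** *For a variable $x$ and a finite nonempty set $S$ of constants, there are patterns $Z_0^{x,S},Z_1^{x,S}$ of the same size $O(|S|^2)$ such that, for every substitution,*
$$Z_0^{x,S}\sigma=Z_1^{x,S}\sigma\iff\sigma(x)\in S.$$

**Proof:** For $S=\{c\}$ use the leaves $x$ and $c$. Otherwise split $S$ as evenly as possible, and let $(X_0,X_1)$ and $(Y_0,Y_1)$ be the pairs for the two parts. Put
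$$Z_b=f(\langle X_0,Y_b\rangle,\langle X_1,Y_{1+b}\rangle).$$
If $X_0\sigma=X_1\sigma$ or $Y_0\sigma=Y_1\sigma$, then $Z_0\sigma=Z_1\sigma$. Conversely, if $Z_0\sigma=Z_1\sigma$, then $\langle X_0,Y_0\rangle\sigma$ is a child of $Z_1\sigma$, which forces one of these two equalities. The size is $O(4^{\lceil\log|S|\rceil})$. □

### 3.2 NON-LEARNABILITY WITH BINDINGS

For an array of bits $\theta=(\theta_{ij})$ with $i\le m$ and $j\le\lambda$, the *lock* $\Lambda_\theta$ is the tuple of all patterns $Z^{x_i,\Sigma}_{\theta_{ij}}$. Its size is $O(m\lambda q^2)$ and does not depend on $\theta$. Call $\sigma$ *ordinary* if all its values lie in $\Sigma$.

**Lemma 3** *If $\sigma$ is ordinary, then $\Lambda_\theta\sigma$ does not depend on $\theta$. Otherwise, for every tree $W$ and uniformly random $\theta$, we have $\Pr[\Lambda_\theta\sigma=W]\le2^{-\lambda}$.*

**Proof:** The first claim is immediate from Lemma 2. If $\sigma(x_i)\notin\Sigma$, that lemma shows that $\sigma$ and $\Lambda_\theta\sigma$ determine $\theta_{i1},\dots,\theta_{i\lambda}$. □

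**Theorem 4** *There is a constant $C$ such that the following holds for $n\ge Cq^2$. Suppose a learner receives examples with bindings, uniform over $q$ constants, and exactly learns every $n$-node pattern with probability at least $1/2$. Then it needs $2^{\Omega(n/q^2)}$ MQ and SQ queries, however many examples it draws.*

**Proof:** Take $m=1$, $\lambda=\Theta(n/q^2)$ and uniformly random $\theta$. The target is $\Lambda_\theta$, padded to $n$ nodes by a unary chain above the root.

Consider an ideal run in which every MQ with non-ordinary bindings is answered no, and everything else is answered correctly. By Lemma 3 this run is independent of $\theta$. If it makes at most $Q$ queries, it differs from the real run with probability at most $Q2^{-\lambda}$. Its output is correct with probability at most $2^{-\lambda}$. Hence $(Q+1)2^{-\lambda}\ge1/2$. □

### 3.3 UNPREDICTABILITY WITH ANY HYPOTHESIS LANGUAGE

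The targets of Theorem 4 agree on all random examples, so they are easy to predict. To rule out prediction we use a standard assumption.

**Assumption PRF.** There are formulas $\Phi_\lambda(\kappa,z)$ of depth $O(\log\lambda)$ over binary AND and NOT, with $z\in\{0,1\}^\lambda$, and distributions of the key $\kappa$, such that polynomial-size oracle circuits distinguish $\Phi_\lambda(\kappa,\cdot)$ from a random Boolean function with advantage only $\lambda^{-\omega(1)}$.

This follows, for example, from the nonuniform decisional Diffie–Hellman assumption [Naor & Reingold, 2004].

Cryptographic hardness of prediction is developed in [Kearns & Valiant, 1994]. In [Angluin & Kharitonov, 1995], signatures make membership queries useless, and the lock serves that purpose here. The additional difficulty is that an example contains the entire substituted tree. We must make that tree reveal only one bit about the key.

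Split $\Sigma$ into sets $\Sigma_0,\Sigma_1$ of sizes $\lfloor q/2\rfloor,\lceil q/2\rceil$. For ordinary $\sigma$ on $x_1,\dots,x_\lambda$, define $h(\sigma)\in\{0,1\}^\lambda$ by $\sigma(x_i)\in\Sigma_{h(\sigma)_i}$.

**Lemma 5** *Let $\psi(\kappa,z)$ be a formula of depth $d$. There are patterns $K_0,K_1$ independent of $\kappa$, and patterns $I_0,I_1$ depending on $\kappa$, all of the same size $2^{O(d+1)}q^2$, such that for every ordinary $\sigma$,*
$$K_0\sigma\ne K_1\sigma,\qquad I_b\sigma=K_{b+\psi(\kappa,h(\sigma))}\sigma.$$

**Proof:** We use induction on the formula.

*Key bit $\kappa_i$.* Fix distinct constants $c_0,c_1$. Put $K_b=c_b$ and $I_b=c_{b+\kappa_i}$.

*Input bit $z_i$.* Let $A_b=Z_b^{x_i,\Sigma_0}$ and $B_b=Z_b^{x_i,\Sigma_1}$. Put
$$K_b=\langle A_b,B_b\rangle,\qquad I_b=\langle A_{1+b},B_b\rangle.$$
If $\sigma(x_i)\in\Sigma_0$, the two $A$'s become equal and $I_b\sigma=K_b\sigma$. Otherwise the two $B$'s become equal and $I_b\sigma=K_{1+b}\sigma$. In each case the other pair stays distinct, so $K_0\sigma\ne K_1\sigma$.

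*NOT.* Exchange $I_0$ and $I_1$.

*AND.* Let the two arguments have patterns $K',I'$ and $K'',I''$, and values $y'$ and $y''$. Define $M'(1,\beta)=I'_\beta$ and $M'(0,\beta)=K'_\beta$, so that
$$M'(\alpha,\beta)\sigma=K'_{\alpha y'+\beta}\sigma.$$
Define $M''$ likewise. Abbreviate $f(X_0,X_1)$ by $\mathsf f_rX_r$, and put
$$K_b=\mathsf f_u\mathsf f_v\mathsf f_w\langle K'_u,\ K''_v,\ K'_w,\ K''_{uv+w+b}\rangle,$$
$$I_b=\mathsf f_r\mathsf f_s\mathsf f_t\langle M'(1,r),\ M''(1,s),\ M'(s,rs+t),\ M''(r,t+b)\rangle.$$

After substitution, the first three indices in $I_b$ are
$$u=y'+r,\qquad v=y''+s,\qquad w=sy'+rs+t.$$
The fourth is $ry''+t+b=uv+w+(b+y'y'')$. Passing from $r$ to $u$, then from $s$ to $v$, then from $t$ to $w$ only exchanges children of $f$-nodes. Therefore $I_b\sigma=K_{b+y'y''}\sigma$.

Each of the eight quadruples in $K_b\sigma$ determines its four indices and hence $b$. So $K_0\sigma\ne K_1\sigma$. Each gate increases the largest size by at most a constant factor. □

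The four indices form the usual randomized encoding of a product, in the line of [Feige, Kilian, & Naor, 1994; Applebaum, Ishai, & Kushilevitz, 2011]. An unordered node listing both values of a bit replaces a random choice of that bit.

**Theorem 6** *Assume PRF, fix $\varepsilon>0$, and let $2\le q\le n^{1/2-\varepsilon}$. For large $n$ there is a distribution on pairs $(T_0,T_1)$ of $n$-node patterns, with at most two children per node, having these properties.*

1. *$T_0\sigma\ne T_1\sigma$ for every ordinary $\sigma$.*
2. *Let a polynomial-time learner draw triples $(\sigma,T_0\sigma,T_1\sigma)$ for uniform ordinary $\sigma$, and ask MQ and SQ queries about $T_0^+$. After its last query, give it $(\sigma^*,T_b\sigma^*)$ for a fresh uniform ordinary $\sigma^*$ and a uniform bit $b$. It guesses $b$ with probability at most $1/2+n^{-\omega(1)}$.*

**Proof:** Apply Lemma 5 to $\Phi_\lambda$ with a random key, and take an independent random lock with $m=\lambda$. The patterns $\langle I_b,\Lambda_\theta\rangle$ have size $O(q^2\lambda^a)$ for a constant $a$. Set $\lambda=\lfloor n^{\varepsilon/a}\rfloor$, and obtain $T_b$ by padding to $n$ nodes with a unary chain. Lemma 5 gives property 1.

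For property 2, we simulate the experiment with an oracle $\mathcal O:\{0,1\}^\lambda\to\{0,1\}$. For ordinary $\sigma$, use the padded tree
$$\langle K_{b+\mathcal O(h(\sigma))}\sigma,\ \Lambda_0\sigma\rangle$$
in place of $T_b\sigma$, where $\Lambda_0$ is the all-zero lock. This supplies the examples, the challenge, and the answers to MQs with ordinary bindings. Answer all other MQs no. The simulation has polynomial size and uses neither $\kappa$ nor $\theta$.

If $\mathcal O=\Phi_\lambda(\kappa,\cdot)$, Lemmas 3 and 5 show that the simulation differs from the real experiment with probability at most $\mathrm{poly}(n)2^{-\lambda}$.

If $\mathcal O$ is random, the input $h(\sigma^*)$ has been used earlier with probability at most $\mathrm{poly}(n)(2/3)^\lambda$. When it has not, the learner's view is independent of $b$.

A non-negligible advantage in guessing $b$ would therefore contradict PRF. □

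**Corollary 7** *Assume PRF. Record patterns can be matched in polynomial time, but they are not learnable in polynomial time from EQ, MQ and SQ. This holds even if EQ accepts hypotheses in any polynomial-time evaluable language.*

**Proof:** Use Theorem 6 with $q=2$ and the conversion of [Angluin, 1988]. The pair $(\sigma,T_b\sigma)$ is an instance of $T_0^+$ exactly when $b=0$. Test each hypothesis on $n$ fresh random pairs of this form, and return a misclassified pair as a counterexample if there is one.

Counterexamples have size $O(n)$, so an exact learner produces a hypothesis passing the test in polynomial time. Except with negligible probability, that hypothesis has error at most $1/4$. This contradicts Theorem 6. □

### 3.4 NON-LEARNABILITY WITHOUT BINDINGS

We now show that the exponent 2 in Theorem 1 is optimal. The target encodes two long paths, and repeated values conceal which endpoints are connected. The proof exchanges pieces between repeated letters, as in [Ukkonen, 1992].

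For sequences $w_0,\dots,w_\ell$ and $w'_0,\dots,w'_\ell$, let $G(w,w')$ be the multiset of their $2\ell$ unordered pairs of consecutive terms. Let $D(u,u',v,v')$ be its distribution when $w$ runs from $u$ to $v$, $w'$ runs from $u'$ to $v'$, and all interior terms are independent and uniform in $\Sigma$.

**Lemma 8** *For every odd $j$ there is $\gamma>0$ such that, for large $\ell$ and $q\le\ell^{2-1/j}$, the total variation distance between $D(u,u',v,v')$ and $D(u,u',v',v)$ is at most $1-\gamma$ for all endpoints.*

**Proof:** A *ladder* consists of $j$ *rungs* $(\alpha_i,\beta_i)$ satisfying
$$0<\alpha_1<\dots<\alpha_j<\ell,\qquad 0<\beta_1<\dots<\beta_j<\ell,\qquad \sum_i(-1)^i(\alpha_i-\beta_i)=0.$$
The alternating sum of the $\alpha_i$ takes fewer than $\ell$ values. By Cauchy–Schwarz there are at least $\binom{\ell-1}{j}^2/\ell=\Omega(\ell^{2j-1})$ ladders.

A ladder *fits* $\omega=(w,w')$ if $w_{\alpha_i}=w'_{\beta_i}$ for all $i$. Let $N(\omega)$ count the fitting ladders. It depends only on the interior terms.

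*Second moment.* The union of two ladders has no cycle, since a cycle would give two different increasing bijections between the same sets of positions. So two ladders sharing exactly $i$ rungs both fit with probability $q^{-2j+i}$.

For $i<j$, a fixed ladder shares exactly $i$ rungs with $O(\ell^{2(j-i)-1})$ others. Indeed, once the shared rungs and their ranks are chosen, the remaining coordinates satisfy a linear equation with coefficients $\pm1$. Hence
$$\frac{\mathbb E N^2}{(\mathbb EN)^2}=O\Big(\sum_{i<j}(q/\ell^2)^i+q^j/\ell^{2j-1}\Big)=O(1).$$

*Switching.* Cut both sequences along a fitting ladder into pieces numbered $0,\dots,j$, and exchange the odd-numbered pieces. The ladder equation keeps both lengths equal to $\ell$. Since $j$ is odd, the final endpoints are exchanged. The multiset $G$ is unchanged, and the new cut points form a fitting ladder. Repeating the operation undoes it.

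This is a bijection between configurations with a chosen fitting ladder for the two arrangements of endpoints. Each arrangement has $M=q^{2\ell-2}$ configurations. Give each switch from $\omega$ to $\omega'$ the weight
$$\frac1{M(N(\omega)+N(\omega'))}.$$
Every configuration receives total weight at most $1/M$. The weights therefore form a partial coupling under which $G$ agrees. There are $M\,\mathbb EN$ switches, and the sum of $N(\omega)+N(\omega')$ over them is $2M\,\mathbb EN^2$. By Cauchy–Schwarz their total weight is at least $(\mathbb EN)^2/(2\mathbb EN^2)=\Omega(1)$. □

**Theorem 9** *Fix $0<\varepsilon<1$, and let $n$ be large and $q\le n^{2-\varepsilon}$. Exact learning of $n$-node patterns with probability $2/3$ from plain uniform examples alone needs $2^{\Omega(n^{\varepsilon/4})}$ examples. This holds even for patterns of depth two in which every variable occurs twice.*

**Proof:** Take an odd $j\ge2/\varepsilon$, $\ell=\lceil n^{1-\varepsilon/4}\rceil$ and $\lambda=\lfloor(n-1)/(6\ell)\rfloor$. Then $q\le\ell^{2-1/j}$.

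Take two disjoint paths of $\lambda\ell$ edges, one from $a$ to $b$ and one from $a'$ to $b'$. The endpoints are distinct constants, and the interior vertices are distinct variables. Divide each path into $\lambda$ consecutive groups of $\ell$ edges. The root of $U$ has a child $e_i(x,y)$ for each edge $\{x,y\}$ in group $i$ of either path. Pad to $n$ nodes with constant leaves under the root. Obtain $V$ by exchanging $b$ and $b'$.

Every instance of $V$ connects $a$ to $b'$. An instance of $U$ with distinct new constants does not. So $U$ and $V$ are inequivalent.

Let $Q_i(v,v')$ be the distribution of the first $i$ groups when the paths have values $v,v'$ at the end of group $i$. Let $t_i$ be the largest total variation distance between $Q_i(v,v')$ and $Q_i(v',v)$. Lemma 8 gives $t_1\le1-\gamma$.

For fixed $v,v'$, put $\Delta(u,u')=D(u,u',v,v')-D(u,u',v',v)$. Since $G$ is symmetric in the two sequences, $\Delta(u',u)=-\Delta(u,u')$. Averaging over independent uniform $u,u'$ gives
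$$Q_i(v,v')-Q_i(v',v)=\tfrac12\,\mathbb E\big[(Q_{i-1}(u,u')-Q_{i-1}(u',u))\otimes\Delta(u,u')\big].$$
Taking $\ell_1$ norms yields $t_i\le(1-\gamma)t_{i-1}$.

Examples of $U$ and $V$ are thus within distance $(1-\gamma)^\lambda$. A learner that succeeds on both needs at least $\frac13(1-\gamma)^{-\lambda}$ examples. □

## 4 BOTTOM-UP ALGORITHM ABOVE THE SQUARE-ROOT THRESHOLD

Fix $0<\varepsilon<1/2$. The learner receives $p$-spread examples with bindings, where $p\le n^{-1/2-\varepsilon}$. Substituting constants preserves the size of every subtree, so one example reveals $n$.

### 4.1 ALGORITHM DESCRIPTION

A *vector* is a finite formal sum $\mu=\sum_X\mu(X)X$ of trees with rational coefficients. Substitution acts linearly on vectors. Multisets are vectors, and the *child vector* $v_u$ of a node $u$ is the multiset of its child subtrees.

Let $\mu_k$ be the multiset of subtrees of $T$ of size $k$. Each example reveals $\mu_k\sigma$. The algorithm in Figure 1 finds $\mu_1,\dots,\mu_n$ in turn, using $c=\lceil10/\varepsilon\rceil$.

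```
function learn():
    F = the variables, and the leaf constants of one example
    Known = support of solve(mu_1, F)
    for k = 2 to n
        F = candidates(k, Known)
        add the support of solve(mu_k, F) to Known
    return the tree of size n in Known

function candidates(k, Known):
    F = {}
    if k > sqrt(n)
        S = column space of solve(G_k, {<X,Y> : X, Y in Known})
    draw c examples, with substitutions s_1 ... s_c
    for each choice of one size-k node per example, all with one label a
        let b_1 ... b_c be their child vectors
        if k <= sqrt(n)
            v(X) = min over j of b_j(X s_j), for each X in Known
        else
            v = the vector in S with v s_j = b_j for all j
                % skip this choice unless there is exactly one
        if v is a multiset and the tree a(v) has size k
            add a(v) to F
    return F
```

*Figure 1: Bottom-Up Algorithm*

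**Solving for Multiplicities:** The call $\mathit{solve}(\mu,F)$ concerns an unknown vector $\mu$ supported on a known set $F$, such that each example reveals $\mu\sigma$. It draws $n|F|$ fresh examples and solves the resulting linear equations. The algorithm reports failure unless there is exactly one solution.

**Small Subtrees:** The learner does not know which nodes correspond across examples, so it tries every alignment of $c$ examples. Under a correct alignment, collisions can only increase the apparent multiplicity of a child. Taking the minimum is count-min decoding [Cormode & Muthukrishnan, 2005].

**Large Subtrees:** A large node may have too many children for this decoding. However, subtrees of equal size are disjoint, so fewer than $\sqrt n$ nodes have any given size $k>\sqrt n$. Their child vectors span a space of small dimension. Define
$$G_k=\sum_{u\text{ of size }k}\ \sum_{X,Y}v_u(X)v_u(Y)\,\langle X,Y\rangle.$$
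Computing the same expression in $T\sigma$ gives $G_k\sigma$. As a matrix, $G_k=\sum_uv_uv_u^{\mathsf T}$, so its column space is the span of the $v_u$. Second moments are used similarly in mixed linear regression [Kong et al., 2020].

### 4.2 THE SQUARE-ROOT BOUND

In this subsection all leaf labels, whether constants or variables, are called *symbols*. A *merge* $e=\{x,y\}$ identifies two distinct symbols at all leaves, and its result on $X$ is written $X/e$. A merge can make two distinct trees equal only if each of its symbols occurs in at least one of them.

A *$p$-relabeling* has a set $A$ of active symbols. Each $x\in A$ independently either stays unchanged or is replaced by a symbol outside $A$. Each particular replacement has probability at most $p$. A $p$-spread substitution is a special case.

We often *cancel* the common children of two nodes, meaning that we remove the intersection of their multisets of child subtrees. A relabeling makes the original multisets equal exactly when it makes the remaining multisets equal.

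**Lemma 10** *Let $\sigma$ be a $p$-relabeling. If $U\ne V$ are trees, then $\Pr[U\sigma=V\sigma]\le p|V|$. Two different multisets of symbols become equal with probability at most $p$.*

**Proof:** For multisets, consider their nonzero difference. If it involves no active symbol, it is unchanged. Otherwise take an active $x$ with nonzero coefficient and condition on all other choices. The difference can vanish only if $x$ is replaced by one particular symbol.

For trees, use induction. Two leaves are covered by the multiset case. Otherwise equality is possible only for internal roots with the same label and the same number of children. Cancel their common children and fix a remaining child $X$ of $U$. It must become equal to a remaining child $Y$ of $V$. The probability of this is at most $\sum_Yp|Y|\le p|V|$. □

To improve this linear bound, we first show that a small family of trees cannot have many collisions per member.

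**Lemma 11** *Let $X_1,\dots,X_N$ be trees, or multisets of symbols, with repetitions allowed. Let $H$ be a finite set of merges. For each $e\in H$, let $M_e$ be a matching on $\{1,\dots,N\}$ such that $X_i/e=X_j/e$ for all $\{i,j\}\in M_e$.*

*Suppose $B\ge\sqrt{2|H|}$. Suppose also that, for every $p$, every $p$-relabeling makes each matched pair equal with probability at most $Bp$. Then*
$$\sum_{e\in H}|M_e|\le16BN\log N.$$

**Proof:** We may assume $H$ is nonempty. View it as a graph, and direct each edge toward an endpoint of at least as large degree. A symbol with $t$ outgoing edges has $t$ neighbors of degree at least $t$. Thus $t^2\le2|H|$, and $t\le B$.

Choose $A$ so that the edges directed from $A$ to its complement carry at least a quarter of $\sum|M_e|$. A random set achieves this in expectation. Keep only these edges.

Put $\rho=1/(2B)$ and process the symbols of $A$ in a fixed order. Each symbol independently follows one of its outgoing edges, with probability $\rho$ for each, or otherwise stays unchanged. At any time, partition the indices into classes according to equality of the current objects. Classes only grow.

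Take an edge $e=(x,y)$ and a pair in $M_e$. Just before $x$ is processed, the pair is still unequal with probability at least $1-B\rho=1/2$. Independently, $x$ is replaced by $y$ with probability $\rho$. When both happen, the class of one member of the pair at least doubles.

Each step uses at most one edge, and that edge's pairs are disjoint. The class of an index doubles at most $\log N$ times. Taking expectations gives
$$\frac\rho2\cdot\frac14\sum_e|M_e|\le N\log N.\qquad\square$$

The next theorem is analogous to the zero bound of [Schwartz, 1980; Zippel, 1979]. Its use of squared weights was suggested by the quadratic formula bound of [Khrapchenko, 1971].

**Theorem 12** *Let $U\ne V$ have at most $n$ nodes each, where $n\ge2$.*

1. *Only $O(\sqrt n\log^3n)$ merges make $U$ and $V$ equal.*
2. *Every $p$-relabeling satisfies $\Pr[U\sigma=V\sigma]=O(p\sqrt n\log^4n)$.*

**Proof:** Let $E$ be the set of merges in part 1. Put $L=\log(2n)$ and $d_0=(92L^2)^2$. Since $d_0=O(\sqrt nL^3)$, we may assume $|E|>d_0$.

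*Step 1: a tree of pairs.* We construct pairs $P=(u,v)$ consisting of a node of $U$ and a node of $V$ with different subtrees. Each pair has a weight $w_P$ and a nonempty set $E_P$ of merges that make these subtrees equal. Start with the two roots, weight 1 and the set $E$. Call $P$ *final* if $|E_P|\le d_0$.

If $P$ is not final, both nodes are internal, since at most one merge equates a leaf with a different tree. Cancel their common children, and choose a size occurring among those that remain. Merges preserve size, so $u$ and $v$ have the same number $s\ge1$ of remaining children of that size.

For each $e\in E_P$, fix a perfect matching between these children that pairs subtrees made equal by $e$. Every pair $P'$ used by some matching is a successor of $P$. Let $E_{P'}$ consist of the merges whose matchings use it, and put $w_{P'}=w_P/s$. There are at most $s^2$ successors, so
$$\sum_{P\text{ final}}w_P^2\le1.\tag{1}$$

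If $s=1$, the successor has the same set of merges and is not final. If $s\ge2$, its nodes have at most half the size of their parents. In particular, this is true of the nodes of every final pair.

*Step 2: at least half the weight ends in balanced pairs.* The *content* of a node is the multiset of symbols at its leaves. A pair is *balanced* if its two contents agree.

Choose $e\in E$ uniformly. Walk down from the root pair, each time choosing uniformly among the $s$ pairs of the matching for $e$. For $e\in E_P$, the probability of choosing $e$ and visiting $P$ is $w_P/|E|$. Thus, given a visit to $P$, the merge is uniform in $E_P$.

Consider a nonfinal $P$ with $d=|E_P|$. Apply Lemma 11 to the contents of its $2s$ chosen children, keeping only the unbalanced pairs in each matching. By Lemma 10 we may take $B=\sqrt{2d}$. The next pair is therefore unbalanced with probability at most
$$\frac{16\sqrt{2d}\cdot2sL}{ds}\le\frac{46L}{\sqrt{d_0}}=\frac1{2L}.$$

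A walk has at most $L$ steps with $s\ge2$, and its last step is one of them. So it ends in a balanced pair with probability at least $1/2$. Let $\mathcal B$ be the set of balanced final pairs. By (1) and Cauchy–Schwarz,
$$\frac{|E|}2\le\sum_{P\in\mathcal B}w_P|E_P|\le\Big(d_0\sum_{P\in\mathcal B}|E_P|\Big)^{1/2}.\tag{2}$$

*Step 3: counting balanced pairs.* Group the nodes occurring in $\mathcal B$ by size and content. Both nodes of a pair lie in the same group. For a fixed $e$, the pairs with $e\in E_P$ are disjoint, because a matching was used at every step.

Consider a group of $N$ nodes of size $k$. Its merges involve only the at most $k$ symbols of its common content, so there are at most $k^2/2$ of them. By Lemma 10, we may apply Lemma 11 with $B=k$. The group contributes at most $16kNL$ to $\sum_{P\in\mathcal B}|E_P|$.

Every node being counted has at most half its parent's size. Each node of $U$ or $V$ therefore lies in at most $L$ of the counted subtrees. So the sum of $kN$ over all groups is at most $2nL$, and
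$$\sum_{P\in\mathcal B}|E_P|\le32nL^2.$$
With (2), this gives $|E|=O(\sqrt nL^3)$ and proves part 1.

*Step 4: random relabelings.* At most $2n$ active symbols occur in $U$ or $V$. Apply their choices in a uniformly random order. Suppose $r$ symbols remain and the current trees differ. The next step performs any specified merge with probability at most $p/r$. By part 1, it makes the trees equal with probability $O(p\sqrt nL^3/r)$. Summing over $r$ proves part 2. □

Lemma 2 shows that the factor $\sqrt n$ cannot be reduced in either part. The algorithm needs a version of the bound for whole spaces of vectors.

**Lemma 13** *Fix $c$. Let $F$ be a set of at most $n^c$ trees, each of size at most $5n$. Let $S$ be a space of vectors supported on $F$, of dimension $d\le\sqrt n$. Every $p$-relabeling satisfies*
$$\mathbb E\dim\{\mu\in S:\mu\sigma=0\}\le\delta d,\qquad\text{where }\delta=O(p\sqrt n\log^6n).$$

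**Proof:** For a merge $e$, let $r_e=\dim\{\mu\in S:\mu/e=0\}$. Put
$$H=\{e:r_e>0\},\qquad R=\sum_er_e\ge|H|.$$
By Theorem 12, there is $B_0=O(\sqrt n\log^4n)$ such that every $p'$-relabeling, for any $p'$, equates two distinct members of $F$ with probability at most $B_0p'$. Put $B=\max(B_0,\sqrt{2R})$.

For nonempty $F'\subseteq F$, say that $e$ *confuses* $X\in F'$ if $X/e=Y/e$ for another $Y\in F'$. The trees confused by $e$ fall into classes of size at least two. They therefore contain a matching with at least one pair per three trees. By Lemma 11, some member of $F'$ is confused by at most $48B\log|F|$ merges of $H$.

Removing such members one at a time orders $F$ so that each tree is confused with a later tree by at most $48B\log|F|$ merges of $H$.

The *leader* of a nonzero vector is the first tree in its support. By Gaussian elimination, a space of dimension $r$ has exactly $r$ distinct leaders. If $\mu/e=0$, then $e$ confuses the leader of $\mu$ with a later tree. So $e$ confuses at least $r_e$ of the $d$ leaders of $S$ with later trees. It follows that
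$$R\le48dB\log|F|.$$
Hence either $R\le48dB_0\log|F|$ or $R\le2(48d\log|F|)^2$. Since $d\le\sqrt n$, both cases give $R=O(d\sqrt n\log^5n)$.

Now process the active symbols in random order, as in Step 4 above. The current image of $S$ always satisfies the same hypotheses, with dimension at most $d$. When $r$ symbols remain, the next step reduces its dimension by $O(pd\sqrt n\log^5n/r)$ in expectation. At most $5n^{c+1}$ symbols occur, so summing over $r$ costs a factor $O(\log n)$. The total reduction is the dimension of the kernel. □

### 4.3 ANALYSIS OF ALGORITHM

Every set passed to *solve* has at most $n^c$ trees, each of size at most $5n$. For large $n$, Lemma 13 therefore applies with $\delta\le n^{-\varepsilon/2}\le1/2$. Each call uses fresh examples, so we may condition on all earlier results.

**Lemma 14** *If $\mu$ is supported on $F$, then $\mathit{solve}(\mu,F)$ returns $\mu$ except with probability $|F|2^{-n}$.*

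**Proof:** The vector $\mu$ satisfies every equation. Divide the examples into $|F|$ blocks of $n$. If the solution is not unique before a block, fix a nonzero difference $z$ of two solutions. By Lemma 13 with $d=1$, each example has $z\sigma\ne0$ with probability at least $1/2$. So the block reduces the dimension of the solution space except with probability $2^{-n}$. The initial dimension is $|F|$. □

**Lemma 15** *Suppose Known is the set of subtrees of $T$ of size less than $k$. Then $\mathit{candidates}(k,\mathit{Known})$ includes every subtree of size $k$, except with probability $O(n^{-4})$.*

**Proof:** For each node $u$ of size $k$, one choice in the loop consists of the copies of $u$ in the $c$ examples. For that choice $b_j=v_u\sigma_j$. We show that it yields $v_u$.

Suppose $k\le\sqrt n$, and fix a known tree $X$. We have $b_j(X\sigma_j)\ge v_u(X)$. Equality holds unless $X\sigma_j=Y\sigma_j$ for some child subtree $Y\ne X$ of $u$. By Lemma 10, this has probability at most
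$$\sum_Yp|Y|\le pk\le n^{-\varepsilon}.$$
The minimum is therefore wrong with probability at most $n^{-\varepsilon c}\le n^{-10}$. There are at most $n^2$ pairs $(u,X)$.

Suppose $k>\sqrt n$. By Lemma 14, except with exponentially small probability, $S$ is the span of the child vectors of the nodes of size $k$. Its dimension is less than $\sqrt n$. Let
$$S_j=\{v\in S:v\sigma_1=\dots=v\sigma_j=0\}.$$
Lemma 13 gives $\mathbb E\dim S_j\le\delta\,\mathbb E\dim S_{j-1}$. Hence
$$\Pr[S_c\ne0]\le\delta^c\sqrt n\le n^{-4}.$$
When $S_c=0$, each $v_u$ is the only vector in $S$ with its $c$ images. □

**Theorem 16** *Fix $0<\varepsilon<1/2$, and let $n$ be sufficiently large. Every $n$-node unordered tree pattern is exactly learnable from $n^{-1/2-\varepsilon}$-spread examples with bindings. The learner uses no queries, runs in time $n^{O(1/\varepsilon)}$, and succeeds with probability at least $1-1/n$.*

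**Proof:** The first set $F$ contains every leaf of $T$, because all leaf constants of $T$ appear in every example. Lemma 14 then gives $\mu_1$.

Suppose $\mu_1,\dots,\mu_{k-1}$ are correct. Lemma 15 gives a set containing the support of $\mu_k$, and Lemma 14 gives $\mu_k$ itself. False candidates receive coefficient zero. Finally, $\mu_n$ consists of $T$ alone. The total failure probability is $O(n^{-3})+O(n^{c+1}2^{-n})\le1/n$.

Bounds: each size requires at most $n^c$ alignments. There are $O(n)$ calls to *solve*, each using at most $n^{c+1}$ examples. All linear systems have dimensions and coefficient lengths $n^{O(c)}$. The total time is $n^{O(c)}=n^{O(1/\varepsilon)}$. □

## 5 DISCUSSION/SUMMARY

Figure 2 collects the results for uniform substitutions over $q\ge2$ constants. Each entry concerns polynomial-time learning of all $n$-node patterns.

| Examples | Constants | Queries | Goal | Learn? | Justification |
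|---|---|---|---|---|---|
| plain | $q\ge n^2$ | none | exact | Y | Theorem 1 |
| plain | $q\le n^{2-\varepsilon}$ | none | exact | N | Theorem 9 |
| with bindings | $q\ge n^{1/2+\varepsilon}$ | none | exact | Y | Theorem 16 |
| with bindings | $q\le n^{1/2-\varepsilon}$ | MQ, SQ | exact | N | Theorem 4 |
| with bindings | $q\le n^{1/2-\varepsilon}$ | MQ, SQ | weak prediction | N, assuming PRF | Theorem 6 |

*Figure 2: Learnability From Random Instances*

With bindings, one exponent separates exact recovery without queries from cryptographic unpredictability with queries. A pattern can hide a choice from $q$ values using about $q^2$ nodes, and Theorem 12 shows that it cannot do so with substantially fewer.

Theorem 16 also covers variables that take independent tree values with the same probability bound, provided the root labels of those values do not occur at internal nodes of $T$. The learner can then see where each value begins and treat it as a single constant.

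**Future Work:** Three cases are not settled here. The first is unrestricted tree values, whose boundaries may be ambiguous. The second is plain examples together with membership queries. Theorem 4, applied to record patterns, and Theorem 1 place that threshold between $n^{1/2}$ and $n^2$. The third is whether the running time above $\sqrt n$ can have an exponent independent of $\varepsilon$.

## References

[Amoth, Cull, & Tadepalli, 1998] Amoth, T. R.; Cull, P.; and Tadepalli, P. Exact learning of tree patterns from queries and counterexamples. *COLT*, 175–186.

[Amoth, Cull, & Tadepalli, 1999] Amoth, T. R.; Cull, P.; and Tadepalli, P. Exact learning of unordered tree patterns from queries. *COLT*, 323–332.

[Amoth, Cull, & Tadepalli, 2001] Amoth, T. R.; Cull, P.; and Tadepalli, P. On exact learning of unordered tree patterns. *Machine Learning* 44.

[Angluin, 1988] Angluin, D. Queries and concept learning. *Machine Learning* 2(4):319–342.

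[Angluin & Kharitonov, 1995] Angluin, D., and Kharitonov, M. When won't membership queries help? *Journal of Computer and System Sciences* 50(2).

[Applebaum, Ishai, & Kushilevitz, 2011] Applebaum, B.; Ishai, Y.; and Kushilevitz, E. How to garble arithmetic circuits. *FOCS*.

[Cormode & Muthukrishnan, 2005] Cormode, G., and Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms* 55(1).

[Feige, Kilian, & Naor, 1994] Feige, U.; Kilian, J.; and Naor, M. A minimal model for secure computation. *STOC*.

[Jenner, Köbler, McKenzie, & Torán, 2003] Jenner, B.; Köbler, J.; McKenzie, P.; and Torán, J. Completeness results for graph isomorphism. *Journal of Computer and System Sciences* 66(3).

[Kearns & Pitt, 1989] Kearns, M., and Pitt, L. A polynomial-time algorithm for learning $k$-variable pattern languages from examples. *COLT*.

[Kearns & Valiant, 1994] Kearns, M., and Valiant, L. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM* 41(1).

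[Khrapchenko, 1971] Khrapchenko, V. M. A method of determining lower bounds for the complexity of Π-schemes. *Mathematical Notes* 10.

[Kong et al., 2020] Kong, W.; Somani, R.; Song, Z.; Kakade, S.; and Oh, S. Meta-learning for mixed linear regression. *ICML*.

[Naor & Reingold, 2004] Naor, M., and Reingold, O. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM* 51(2).

[Plotkin, 1970] Plotkin, G. D. A note on inductive generalization. *Machine Intelligence* 5.

[Schapire, 1990] Schapire, R. E. The strength of weak learnability. *Machine Learning* 5:197–227.

[Schwartz, 1980] Schwartz, J. T. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM* 27(4).

[Ukkonen, 1992] Ukkonen, E. Approximate string-matching with $q$-grams and maximal matches. *Theoretical Computer Science* 92(1).

[Zippel, 1979] Zippel, R. Probabilistic algorithms for sparse polynomials. *EUROSAM*.
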